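\documentclass[11pt, leqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathpazo}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Law}{\mathcal{L}}
\newcommand{\UG}{\mathcal{U}_{\mathbb{G}}}
\newcommand{\Gt}{\mathcal{G}_{t}}
\newcommand{\Stwo}{\mathcal{S}^{2}}
\newcommand{\Ltwo}{\mathbb{L}^{2}}
\newcommand{\cH}{\mathcal{H}}

\begin{document}

\title[Maximum principle for mean-field FBSDE]{A short proof of a corrected
maximum principle for mean-field FBSDE}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of sufficient and necessary optimality conditions for the
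mean-field forward-backward control problem of Agram and Choutri, with
Lipschitz dynamics and partial information. Sufficiency assumes concavity of
suitably centred payoffs and Hamiltonian, and necessity assumes bounded
derivatives. Both come from a single duality relation. The original statements
need a correction, because their Hamiltonian contains time derivatives of laws.
If these are held fixed, the statements are false. If they are differentiated
as linear operators, the statements are a special case of ours, once a sign is
corrected, integrability is made explicit and the first order condition is read
for almost every time.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\noindent A mean-field stochastic differential equation (SDE) describes a
particle which feels a large population only through its distribution. In the
limit of an infinite population, this distribution is the law
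$M(t)=\Law(X(t))$ of the particle itself. Under a control $u$, the dynamics are
\begin{equation}\label{eq:X}
\left\{
\begin{array}{ll}
dX(t) & =b(t,X(t),M(t),u(t))dt+\sigma(t,X(t),M(t),u(t))dB(t),\\
X(0) & =x_{0}\in\R .
\end{array}
\right.
\end{equation}
To model a recursive utility or a risk measure, one adds the backward equation
\begin{equation}\label{eq:Y}
\left\{
\begin{array}{ll}
dY(t) & =-g(t,\Theta(t),u(t))dt+Z(t)dB(t),\\
Y(T) & =X(T),
\end{array}
\right.
\end{equation}
where $N(t)=\Law(Y(t))$ and $\Theta=(X,Y,Z,M,N)$. The two equations form a
mean-field forward-backward SDE (MF-FBSDE).

\noindent Maximum principles for forward equations coupled through an expected
value are due to Andersson and Djehiche \cite{AD} and to Buckdahn, Djehiche and
Li \cite{BDL}. Carmona and Delarue \cite{CD} treat dependence on the whole law,
using the Lions derivative and a variational equation. Agram and {\O}ksendal
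\cite{AO} use Fr\'echet derivatives in a Hilbert space of measures instead.

\noindent In the latter framework, Agram and Choutri
\cite[Theorems 3.4 and 3.5]{AC} state sufficient and necessary conditions for a
partially informed control to maximize
\begin{equation}\label{eq:J}
J(u)=E\Big[h(X(T),M(T))+\phi(Y(0),N(0))+\int_{0}^{T}f(t,\Theta(t),u(t))dt\Big]
\end{equation}
subject to \eqref{eq:X}--\eqref{eq:Y}. They regard $M$ and $N$ as further state
variables. Their argument therefore uses the time derivatives of the laws, two
operator-valued adjoint equations and eight duality relations, as well as the
derivatives of all the states with respect to the control.

\noindent Our aim is to obtain both conditions from one duality relation, with
none of the other objects. For a continuous linear functional $K$ on measures,
the term
\[
\langle K,\delta_{x}-m\rangle
\]
has mean zero at $(x,m)=(X(t),M(t))$, whatever the control. Such terms can be
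added to the payoffs without changing $J$. We choose them so that every
gradient with respect to a measure has mean zero, and we call this
\emph{centring}. Increments of laws are deterministic, so these gradients then
disappear from the computation. What remains is the argument for a problem
without mean-field terms.

\noindent For Lipschitz dynamics, this gives a sufficient condition when the
centred data are concave (Theorem~\ref{th:suff}) and a necessary condition when
the derivatives are bounded (Theorem~\ref{th:nec}). These are corrected
versions of the statements in \cite{AC}, whose meaning depends on how the time
derivatives $m',n'$ in the Hamiltonian are treated.
\begin{itemize}
\item Suppose that $m',n'$ are differentiated as linear operators, as in
\cite{AO}. Then the adjoint system of \cite{AC} is solvable only if the data
are already centred, and both theorems of \cite{AC} are special cases of ours
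(Corollary~\ref{cor:AC}). This uses the small amendments listed in
Remark~\ref{rem:reading}.
\item Suppose that $m',n'$ are held fixed. Then both theorems of \cite{AC} are
false. Moreover, concavity of the uncentred data is not sufficient even with
the corrected adjoint equations (Section~\ref{sec:example}).
\end{itemize}

\noindent The closest earlier proof is that of Meng, Shi and Tang \cite{MST}.
They already derive both conditions from an exact formula for a difference of
costs, without variational equations, and we follow this plan. Their coupling
is through expected values only, while their model includes observation noise,
which ours does not. For forward-backward systems with general laws, Sojmark
and Zhang \cite{SZ} use variational equations in a heterogeneous model, and
Huang \cite{Hu} uses independent copies and assumes linear dynamics. Centring
lets the plan of \cite{MST} handle nonlinear dependence on the laws with
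neither device, and with second moment estimates only.

\noindent The other ingredients are also known. Adding a derivative in the
measure to the cost is the usual link between mean-field control and mean-field
games; see Lasry and Lions \cite{LL} and Carmona et al.\ \cite{CDDL}. Our
adjoint equations are those of Peng \cite{Pe} written for the centred data, and
their mean-field terms are of the kind found in \cite{CD}. The use of concavity
goes back to Mangasarian \cite{Ma}.

\noindent Section 2 contains two elementary lemmas, and Section 3 proves the
optimality conditions. Section 4, which those proofs do not use, makes the
comparison with \cite{AC} and works out an example. All references to \cite{AC}
are to the arXiv version of May 2019. We do not treat its portfolio
application.

\section{Generalities}

\noindent Fix $T>0$ and a real Brownian motion $B$ on $(\Omega,\mathcal{F},P)$,
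with augmented filtration $\mathbb{F}=\{\mathcal{F}_{t}\}$. We write $\Ltwo$
for the progressively measurable real processes in $L^{2}(dt\otimes P)$, and
$\Stwo$ for the continuous adapted ones with
$E[\sup_{t\le T}|V(t)|^{2}]<\infty$. By the Burkholder--Davis--Gundy and
Cauchy--Schwarz inequalities,
\begin{equation}\label{eq:mart}
E\Big[\int_{0}^{T}V(t)W(t)dB(t)\Big]=0\qquad\text{for }V\in\Stwo,\ W\in\Ltwo.
\end{equation}

\begin{definition}[\cite{AO,AC}]
The space $\mathcal{M}_{0}$ consists of the finite signed measures on $\R$,
with the norm
\[
\|\mu\|^{2}=\int_{\R}|\tilde{\mu}(r)|^{2}e^{-r^{2}}dr,\qquad
\tilde{\mu}(r)=\int_{\R}e^{irx}\mu(dx).
\]
Its dual $\mathbb{K}$ is a separable Hilbert space. To $K\in\mathbb{K}$ we
associate the function $K(x):=\langle K,\delta_{x}\rangle$ on $\R$, where
$\delta_{x}$ is the Dirac mass at $x$.
\end{definition}

\noindent The first lemma is the reproducing property familiar from kernel mean
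embeddings.

\begin{lemma}\label{lem:K}
For $K\in\mathbb{K}$, the function $K(\cdot)$ is $C^{1}$, with
$|K(x)|\le2\|K\|$ and $|K'(x)|\le\|K\|$. For real random variables $\xi,\eta$,
\[
\langle K,\Law(\xi)\rangle=E[K(\xi)],\qquad
\|\Law(\xi)-\Law(\eta)\|\le E|\xi-\eta|.
\]
\end{lemma}

\begin{proof}
The Riesz theorem gives $k\in L^{2}(e^{-r^{2}}dr;\mathbb{C})$ of norm $\|K\|$
such that
$\langle K,\mu\rangle=\operatorname{Re}\int\tilde{\mu}(r)k(r)e^{-r^{2}}dr$.
Thus $K(x)=\operatorname{Re}\int e^{irx}k(r)e^{-r^{2}}dr$, and the identity is
Fubini's theorem. Since $\int e^{-r^{2}}dr<4$ and $\int r^{2}e^{-r^{2}}dr<1$,
the assertions on $K(\cdot)$ follow from differentiation under the integral and
the Cauchy--Schwarz inequality. The last bound follows from
$|E[e^{ir\xi}-e^{ir\eta}]|\le|r|\,E|\xi-\eta|$.
\end{proof}

\noindent The second lemma is the standard estimate in weighted norms; compare
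\cite{EPQ}. For $\gamma\in\R$, put
$|V|_{\gamma}^{2}=E\int_{0}^{T}e^{\gamma t}V(t)^{2}dt$. All these norms on
$\Ltwo$ are equivalent.

\begin{lemma}\label{lem:energy}
Let $dV=a\,dt+c\,dB$ with $a,c\in\Ltwo$ and $V(0)\in\R$. Then $V\in\Stwo$ and,
for $\beta>0$,
\begin{align}
e^{-\beta T}E[V(T)^{2}]+\tfrac{\beta}{2}|V|_{-\beta}^{2}
&\le V(0)^{2}+\tfrac{2}{\beta}|a|_{-\beta}^{2}+|c|_{-\beta}^{2},
\label{eq:fwd}\\
V(0)^{2}+\tfrac{\beta}{2}|V|_{\beta}^{2}+|c|_{\beta}^{2}
&\le e^{\beta T}E[V(T)^{2}]+\tfrac{2}{\beta}|a|_{\beta}^{2}.
\label{eq:bwd}
\end{align}
\end{lemma}

\begin{proof}
Doob's inequality gives $V\in\Stwo$. By It\^o's formula and \eqref{eq:mart},
\[
e^{\gamma T}E[V(T)^{2}]-V(0)^{2}
=E\int_{0}^{T}e^{\gamma t}(\gamma V^{2}+2aV+c^{2})dt .
\]
Take $\gamma=\mp\beta$ and use
$2|aV|\le\frac{\beta}{2}V^{2}+\frac{2}{\beta}a^{2}$.
\end{proof}

\section{Optimal control problem}

\noindent Let $U\subseteq\R$ be an interval with more than one point, and let
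$\mathbb{G}=\{\Gt\}$ be any filtration with $\Gt\subseteq\mathcal{F}_{t}$. A
\emph{control} is a $U$-valued, $\mathbb{G}$-progressively measurable process.
Write $\theta=(x,y,z,m,n)\in\R^{3}\times\mathcal{M}_{0}^{2}$.

\noindent The coefficients in \eqref{eq:X}--\eqref{eq:J} may be random. For
fixed $(\theta,u)$, the functions $b,\sigma,g,f$ are progressively measurable
and $h,\phi$ are $\mathcal{F}_{T}$-measurable. All six are Fr\'echet
differentiable in $(\theta,u)$, one-sidedly at endpoints of $U$. Continuity of
the derivatives is not needed. As in \cite{AC}, we assume throughout:
\begin{itemize}
\item[(A1)] $b$ and $\sigma$ are Lipschitz in $(x,m)$ and bounded at
$(x,m)=(0,\delta_{0})$, uniformly in the other variables.
\item[(A2)] $g$ is Lipschitz in $(y,z,n)$ and bounded at
$(y,z,n)=(0,0,\delta_{0})$, uniformly in the other variables.
\end{itemize}
The next assumption is made only where it is mentioned.
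\begin{itemize}
\item[(A3)] The gradients of $b,\sigma,g,f,h,\phi$ in $(\theta,u)$ are bounded.
\end{itemize}
Every control determines a state $\Theta$, by Proposition~\ref{prop:exist}
below. The control is \emph{admissible}, written $u\in\UG$, if $h$, $\phi$ and
$\int_{0}^{T}|f|dt$ are integrable along this state, so that $J(u)$ is defined.

\noindent Fix $\hat{u}\in\UG$ with state $\hat{\Theta}$. Given real processes
$p,q,\lambda$, the Hamiltonian is
\begin{equation}\label{eq:H}
\begin{split}
H(t,\theta,u)={}&f(t,\theta,u)+p(t)b(t,x,m,u)\\
&+q(t)\sigma(t,x,m,u)+\lambda(t)g(t,\theta,u).
\end{split}
\end{equation}
A hat on a function, or on its derivative, means evaluation along
$(\hat{\Theta},\hat{u})$. This is done at time $T$ for $h$, at time $0$ for
$\phi$, and at time $t$ otherwise.

\begin{definition}\label{def:adj}
The \emph{centred} version of $\Phi\in\{h,\phi,H(t,\cdot)\}$ is
\begin{equation}\label{eq:centre}
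\Phi^{c}=\Phi+\langle E[\nabla_{m}\hat{\Phi}],\delta_{x}-m\rangle
+\langle E[\nabla_{n}\hat{\Phi}],\delta_{y}-n\rangle .
\end{equation}
We call $(p,q,\lambda)\in\Stwo\times\Ltwo\times\Stwo$ an \emph{adjoint triple}
for $\hat{u}$ if $\nabla_{\theta}\hat{h}$, $\nabla_{\theta}\hat{\phi}$ and
$\nabla_{\theta}\hat{H}$ are square integrable (the last for $dt\otimes P$) and
\begin{equation}\label{eq:p}
\left\{
\begin{array}{ll}
dp(t) & =-\partial_{x}\hat{H}^{c}(t)dt+q(t)dB(t),\\
p(T) & =\partial_{x}\hat{h}^{c}+\lambda(T),
\end{array}
\right.
\end{equation}
\begin{equation}\label{eq:lambda}
\left\{
\begin{array}{ll}
d\lambda(t) & =\partial_{y}\hat{H}^{c}(t)dt+\partial_{z}\hat{H}^{c}(t)dB(t),\\
\lambda(0) & =E[\partial_{y}\hat{\phi}^{c}].
\end{array}
\right.
\end{equation}
\end{definition}

\noindent For instance, $\partial_{x}\hat{H}^{c}(t)=\partial_{x}\hat{H}(t)
+K'(\hat{X}(t))$ with $K=E[\nabla_{m}\hat{H}(t)]$. The function $h^{c}$ still
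depends only on $(x,m)$, and $\phi^{c}$ only on $(y,n)$. The difference
$H^{c}-H$ does not depend on $u$.

\begin{proposition}\label{prop:exist}
For every control, \eqref{eq:X}--\eqref{eq:Y} has a unique solution $(X,Y,Z)$
in $\Stwo\times\Stwo\times\Ltwo$. Under {\rm(A3)}, every $\hat{u}\in\UG$ has a
unique adjoint triple.
\end{proposition}

\begin{proof}
We solve in turn for $X$, $(Y,Z)$, $\lambda$ and $(p,q)$. This is possible
because $b,\sigma$ do not depend on $(y,z,n)$, so that \eqref{eq:lambda} does
not contain $(p,q)$. In each equation the boundary value is square integrable,
and the coefficients are in $\Ltwo$ when the unknown is zero. By
Lemma~\ref{lem:K}, the coefficients at time $t$ are Lipschitz functions of the
unknown at time $t$ for the norm of $L^{2}(P)$, uniformly in $t$. For example,
if $K=E[\lambda(t)\nabla_{n}\hat{g}(t)]$, then $K'(\hat{Y}(t))$ is linear in
$\lambda(t)$ and bounded by $CE|\lambda(t)|$.

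Insert a given process in the coefficients and solve, by integration in the
forward case and by martingale representation in the backward case. Applied to
differences, \eqref{eq:fwd} and \eqref{eq:bwd} show that for large $\beta$ this
map is a contraction of $(\Ltwo,|\cdot|_{-\beta})$, respectively of
$(\Ltwo,|\cdot|_{\beta})^{2}$. Its fixed point is the solution.
\end{proof}

\noindent Let $u\in\UG$ be another control, with state $\Theta$. The symbol
$\Delta$ denotes the value along $(\Theta,u)$ minus the value along
$(\hat{\Theta},\hat{u})$. The adjoint triple and the centring always remain
those of $\hat{u}$. For $\Phi\in\{h,\phi,H(t,\cdot)\}$, define
\[
R_{\Phi}=\Delta\Phi^{c}-\langle\nabla_{\theta}\hat{\Phi}^{c},\Delta\Theta\rangle .
\]
Both optimality conditions will be read off from the following identity.

\begin{lemma}\label{lem:key}
If $\hat{u}\in\UG$ has an adjoint triple, then for every $u\in\UG$,
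\begin{equation}\label{eq:key}
J(u)-J(\hat{u})=E\Big[R_{h}+R_{\phi}+\int_{0}^{T}R_{H}(t)dt\Big].
\end{equation}
\end{lemma}

\begin{proof}
By (A1) and (A2), $b,\sigma,g$ are in $\Ltwo$ along both states. With
admissibility and Definition~\ref{def:adj}, this makes all terms below
integrable.

By Lemma~\ref{lem:K}, the terms added in \eqref{eq:centre} have mean zero along
any state, so $E[\Delta\Phi^{c}]=E[\Delta\Phi]$. Moreover,
$\nabla_{m}\hat{\Phi}^{c}=\nabla_{m}\hat{\Phi}-E[\nabla_{m}\hat{\Phi}]$ has
mean zero, and so does $\nabla_{n}\hat{\Phi}^{c}$. Since $\Delta M$ and
$\Delta N$ are deterministic, they contribute nothing to $E[R_{\Phi}]$. Hence,
for a.e.\ $t$,
\[
E[R_{H}(t)]=E[\Delta H-\partial_{x}\hat{H}^{c}\Delta X
-\partial_{y}\hat{H}^{c}\Delta Y-\partial_{z}\hat{H}^{c}\Delta Z].
\]
Put $S=p\Delta X-\lambda\Delta Y$. We have $\Delta Y(T)=\Delta X(T)$ and
$\Delta X(0)=0$, and $\Delta Y(0)$ is deterministic. So the boundary conditions
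give, in the same way,
\[
E[R_{h}]=E[\Delta h-S(T)],\qquad E[R_{\phi}]=E[\Delta\phi+S(0)].
\]
By It\^o's product formula, the drift of $S$ is
\[
\underbrace{p\Delta b+q\Delta\sigma+\lambda\Delta g}_{=\ \Delta H-\Delta f}
-\partial_{x}\hat{H}^{c}\Delta X-\partial_{y}\hat{H}^{c}\Delta Y
-\partial_{z}\hat{H}^{c}\Delta Z,
\]
and its stochastic integral has mean zero by \eqref{eq:mart}. Therefore
\[
E\int_{0}^{T}R_{H}(t)dt=E\Big[\int_{0}^{T}\Delta f(t)dt+S(T)-S(0)\Big].
\]
Adding the last three expectations gives \eqref{eq:key}.
\end{proof}

\subsection{Sufficient optimality conditions}

For $w\in U$, we write $\check{H}(t,w)=H(t,\hat{\Theta}(t),w)$.

\begin{theorem}\label{th:suff}
Assume {\rm(A1)} and {\rm(A2)}, and let $\hat{u}\in\UG$ have an adjoint triple.
Suppose that, for a.e.\ $t$,
\begin{itemize}
\item $h^{c}$, $\phi^{c}$ and $(\theta,u)\mapsto H^{c}(t,\theta,u)$ are a.s.\
concave;
\item for each $w\in U$, the variable $\check{H}(t,w)$ is integrable and
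\begin{equation}\label{eq:max}
E[\check{H}(t,w)|\Gt]\le E[\hat{H}(t)|\Gt]\quad\text{a.s.}
\end{equation}
\end{itemize}
Then $J(u)\le J(\hat{u})$ for all $u\in\UG$.
\end{theorem}

\begin{proof}
Concavity gives
\[
R_{h}\le0,\qquad R_{\phi}\le0,\qquad
R_{H}(t)\le\partial_{u}\hat{H}(t)\Delta u(t).
\]
By \eqref{eq:key}, it is enough to prove $E[R_{H}(t)|\Gt]\le0$ for a.e.\ $t$.
Fix a time $t$ at which the hypotheses hold and $R_{H}(t)$, $\hat{H}(t)$ are
integrable. The claim is clear on $\{\Delta u(t)=0\}\in\Gt$, so we work on the
complement.

Choose $\Gt$-measurable $s_{k}\in(0,1)$, decreasing to $0$, such that
$w_{k}=\hat{u}(t)+s_{k}\Delta u(t)$ is rational. For example, take for $w_{k}$
the first rational, in a fixed enumeration, for which $2^{-k}<s_{k}<2^{1-k}$.
By concavity,
\[
D_{k}:=\frac{\check{H}(t,w_{k})-\hat{H}(t)}{s_{k}}\ \uparrow\
\partial_{u}\hat{H}(t)\Delta u(t).
\]
Applying the second hypothesis on each of the countably many events
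$\{w_{k}=w\}\in\Gt$, we get $E[|D_{k}|\,|\Gt]<\infty$ and $E[D_{k}|\Gt]\le0$.
Conditional monotone convergence for $D_{k}-D_{1}$ now yields
$E[R_{H}(t)|\Gt]\le\lim_{k}E[D_{k}|\Gt]\le0$.
\end{proof}

\subsection{Necessary optimality conditions}

A \emph{direction} is a bounded, real, $\mathbb{G}$-progressively measurable
process.

\begin{theorem}\label{th:nec}
Assume {\rm(A1)--(A3)}. Let $\hat{u}\in\UG$ and let $v$ be a direction.
Whenever $\hat{u}+\rho v$ is $U$-valued, it is admissible, and as $\rho\to0$
through such values,
\begin{equation}\label{eq:grad}
J(\hat{u}+\rho v)-J(\hat{u})
=\rho\,E\int_{0}^{T}\partial_{u}\hat{H}(t)v(t)dt+o(\rho).
\end{equation}
In particular, this expectation is nonpositive if $\hat{u}$ is optimal and
$\hat{u}+v$ is $U$-valued. If $U=\R$, the following are equivalent, and both
hold when $\hat{u}$ is optimal:
\begin{itemize}
\item[(i)] $\frac{d}{d\rho}J(\hat{u}+\rho v)|_{\rho=0}=0$ for every direction
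$v$;
\item[(ii)] $E[\partial_{u}\hat{H}(t)|\Gt]=0$ a.s., for a.e.\ $t\in[0,T]$.
\end{itemize}
\end{theorem}

\begin{proof}
Take $u=\hat{u}+\rho v$. By (A3) and Lemma~\ref{lem:K}, with $C$ independent of
$\gamma$ and $\rho$,
\begin{align*}
|\Delta b|_{\gamma}^{2}+|\Delta\sigma|_{\gamma}^{2}
&\le C(|\Delta X|_{\gamma}^{2}+\rho^{2}|v|_{\gamma}^{2}),\\
|\Delta g|_{\gamma}^{2}
&\le C(|\Delta X|_{\gamma}^{2}+|\Delta Y|_{\gamma}^{2}
+|\Delta Z|_{\gamma}^{2}+\rho^{2}|v|_{\gamma}^{2}).
\end{align*}
Fix a large $\beta$. Apply \eqref{eq:fwd} to $\Delta X$ and then \eqref{eq:bwd}
to $\Delta Y$, each time absorbing the unknown into the left side. This gives
\begin{equation}\label{eq:stab}
E\Big[|\Delta X(T)|^{2}+|\Delta Y(0)|^{2}
+\int_{0}^{T}\|\Delta\Theta(t)\|^{2}dt\Big]\le C\rho^{2},
\end{equation}
where the laws are controlled by Lemma~\ref{lem:K}. That lemma also gives
$\|\Delta M(T)\|+\|\Delta N(0)\|\le C|\rho|$. Since $f,h,\phi$ are Lipschitz,
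$u$ is admissible.

Put $d_{\rho}=\|\Delta\Theta\|+|\Delta u|$, which is $O(\rho)$ in $\Ltwo$ by
\eqref{eq:stab}. Write the first order Taylor remainder of $H^{c}$ as
\[
R_{H}-\partial_{u}\hat{H}\,\Delta u=\varepsilon_{\rho}d_{\rho},
\]
with $\varepsilon_{\rho}=0$ where $d_{\rho}=0$. By (A3) and Lemma~\ref{lem:K},
the Lipschitz constant of $H^{c}(t,\cdot)$ is at most
$C(\Lambda(t)+E[\Lambda(t)])$, where $\Lambda=1+|p|+|q|+|\lambda|\in\Ltwo$.
Hence $|\varepsilon_{\rho}|$ is dominated by a fixed element of $\Ltwo$.

Every sequence $\rho\to0$ has a subsequence along which $d_{\rho}\to0$ a.e.,
and then $\varepsilon_{\rho}\to0$ a.e.\ by differentiability. By dominated
convergence, $\varepsilon_{\rho}\to0$ in $\Ltwo$. The Cauchy--Schwarz
inequality gives $E\int_{0}^{T}|\varepsilon_{\rho}|d_{\rho}\,dt=o(\rho)$. The
same argument in $L^{2}(P)$, with a constant dominating function, gives
$E[|R_{h}|+|R_{\phi}|]=o(\rho)$. Now \eqref{eq:grad} follows from
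\eqref{eq:key}.

Let $U=\R$. By \eqref{eq:grad}, optimality implies (i), and so does (ii) after
conditioning on $\Gt$. Conversely, assume (i) and take
$v=\mathbf{1}_{A}\mathbf{1}_{(t,t+\tau]}$ with $A\in\Gt$. Then
\[
E\Big[\frac{1}{\tau}\int_{t}^{t+\tau}\partial_{u}\hat{H}(s)ds\,\Big|\,\Gt\Big]=0,
\qquad 0\le t<t+\tau\le T.
\]
By Lebesgue's differentiation theorem for Bochner integrals, for a.e.\ $t$ the
average tends to $\partial_{u}\hat{H}(t)$ in $L^{1}(P)$ as $\tau\downarrow0$.
This proves (ii).
\end{proof}

\section{Operator-valued adjoint equations}

\noindent We now relate these results to the statements of Agram and Choutri.
Their Hamiltonian is
\[
\cH=H+\langle p^{1},m'\rangle+\langle\lambda^{1},n'\rangle,
\]
where $m',n'$ stand for the time derivatives of the laws. Their real adjoint
processes, which we still call $(p,q,\lambda)$, solve
\eqref{eq:p}--\eqref{eq:lambda} \emph{without} the superscript $c$. The
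$\mathbb{K}$-valued processes $p^{1},q^{1},\lambda^{1}$, with $q^{1}$ square
integrable, solve
\begin{equation}\label{eq:op}
\left\{
\begin{array}{ll}
dp^{1}(t)=-\nabla_{m}\hat{\cH}(t)dt+q^{1}(t)dB(t), &
p^{1}(T)=\nabla_{m}\hat{h},\\
d\lambda^{1}(t)=-\nabla_{n}\hat{\cH}(t)dt, &
\lambda^{1}(0)=\nabla_{n}\hat{\phi}.
\end{array}
\right.
\end{equation}
Both of their theorems suppose that this system has a solution. Theorem 3.4 of
\cite{AC} is then our Theorem~\ref{th:suff} with $h,\phi,\cH$ in the concavity
hypothesis and $\cH$ in \eqref{eq:max}. Theorem 3.5 of \cite{AC} is the
equivalence of (i) and (ii), with $\cH$ in (ii), for an optimal $\hat{u}$.

\begin{remark}\label{rem:reading}
We read \cite{AC} with the following amendments.
\begin{enumerate}
\item The drift of $\lambda$ is printed with a minus sign in \cite[(3.6)]{AC}.
Both proofs there use the plus sign (see \cite[(3.12)]{AC}), and so do we. We
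also restore the arguments of $f$ and $g$ omitted in \cite[(3.3)]{AC}. The
equations \eqref{eq:op} are kept as printed.
\item We make explicit the differentiability and integrability conventions of
Section 3. We include $b$ in (A3), although the corresponding list in \cite{AC}
omits it.
\item Condition (ii) is printed for all $t$. It can only be asserted for a.e.\
$t$, since changing $\hat{u}$ at one time affects neither optimality nor (i).
\end{enumerate}
The condition $U=\R$ is not an extra restriction. Section 3.2 of \cite{AC}
requires $\alpha\mathbf{1}_{(t_{0},T]}$ to be admissible for every bounded
$\mathcal{G}_{t_{0}}$-measurable $\alpha$, which forces it.
\end{remark}

\noindent It remains to say what $\nabla_{m}\cH$ and $\nabla_{n}\cH$ mean. The
rule in \cite[proof of Theorem 13]{AO} treats $m\mapsto m'$ as a linear
operator. The gradient then acts on paths $\mu$ in $\mathcal{M}_{0}$, by
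\begin{equation}\label{eq:rule}
\langle\nabla_{m}\hat{\cH}(t),\mu\rangle
=\langle\nabla_{m}\hat{H}(t),\mu(t)\rangle+\langle p^{1}(t),\mu'(t)\rangle,
\end{equation}
and likewise for $n$ and $\lambda^{1}$. The chain rule in the proof of
\cite[Theorem 3.5]{AC} requires the same convention. The equations
\eqref{eq:op} are accordingly tested against $C^{1}$ paths through the product
rule, as in \cite[(3.11)]{AC}:
\begin{equation}\label{eq:weak}
\begin{split}
d\langle p^{1},\mu\rangle
&=\big(\langle p^{1},\mu'\rangle-\langle\nabla_{m}\hat{\cH},\mu\rangle\big)dt
+\langle q^{1},\mu\rangle dB,\\
d\langle\lambda^{1},\mu\rangle
&=\big(\langle\lambda^{1},\mu'\rangle
-\langle\nabla_{n}\hat{\cH},\mu\rangle\big)dt .
\end{split}
\end{equation}

\begin{corollary}\label{cor:AC}
Adopt Remark~\ref{rem:reading} and the convention
\eqref{eq:rule}--\eqref{eq:weak}. If the adjoint system of \cite{AC} has a
solution, then $h^{c}=h$, $\phi^{c}=\phi$, and $H^{c}(t,\cdot)=H(t,\cdot)$ for
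a.e.\ $t$. Consequently Theorems 3.4 and 3.5 of \cite{AC} hold under this
reading.
\end{corollary}

\begin{proof}
By \eqref{eq:rule}, the terms with $\mu'$ cancel in \eqref{eq:weak}. Take
$\mu(t)=\chi(t)\mu_{0}$, with $\chi\in C^{1}[0,T]$ and arbitrary
$\mu_{0}\in\mathcal{M}_{0}$. Integrating and taking expectations, we obtain in
$\mathbb{K}$
\begin{align*}
\chi(T)E[\nabla_{m}\hat{h}]&=-\int_{0}^{T}\chi(t)E[\nabla_{m}\hat{H}(t)]dt
&&\text{if }\chi(0)=0,\\
\chi(0)E[\nabla_{n}\hat{\phi}]&=\int_{0}^{T}\chi(t)E[\nabla_{n}\hat{H}(t)]dt
&&\text{if }\chi(T)=0.
\end{align*}
Functions $\chi$ supported in $(0,T)$ show that the two expectations on the
right vanish for a.e.\ $t$. Then the two on the left vanish too. So
\eqref{eq:centre} adds nothing, and $(p,q,\lambda)$ is an adjoint triple.

Finally, $\cH-H$ is linear in $(m,n)$ and independent of $(x,y,z,u)$. It
therefore affects neither concavity, nor \eqref{eq:max}, nor (ii).
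Theorems~\ref{th:suff} and \ref{th:nec} now apply.
\end{proof}

\noindent The alternative is to hold $m',n'$ fixed, so that
$\nabla_{m}\cH=\nabla_{m}H$ and $\nabla_{n}\cH=\nabla_{n}H$. Then \eqref{eq:op}
is an ordinary system in $\mathbb{K}$, but both theorems of \cite{AC} fail, as
we show next.

\subsection{Optimal control with a mean-field terminal reward}
\label{sec:example}

Define $K\in\mathbb{K}$ by
\[
\langle K,\mu\rangle=\frac{2}{\sqrt{\pi}}\int_{\R}
r\operatorname{Im}\tilde{\mu}(r)\,e^{-r^{2}}dr,
\qquad\text{so that}\quad K(x)=xe^{-x^{2}/4}.
\]
Take $T=1$, $x_{0}=0$, $U=\R$, $\sigma=g=\phi=0$ and
\[
b=\tanh u,\qquad f=-\sqrt{1+u^{2}},\qquad h=\langle K,m\rangle .
\]
Assumptions (A1)--(A3) hold, and a constant control $a$ has the value
\[
j(a)=K(\tanh a)-\sqrt{1+a^{2}}.
\]
Since $j'(0)=1$ and $j(a)\to-\infty$ as $a\to\infty$, the maximum of $j$ on
$[0,\infty)$ is attained at some $a^{*}>0$, and $j(a^{*})>j(0)$. The function
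$K(\cdot)$ increases on $[-1,1]$, so Jensen's inequality gives
$J(u)\le E[j(\int_{0}^{1}|u|dt)]\le j(a^{*})$. Thus the constant control
$a^{*}$ is optimal and the control $0$ is not.

\noindent With $m',n'$ held fixed, the adjoint system of \cite{AC} is solved,
for every $\hat{u}$, by $p=q=\lambda=0$, $p^{1}=K$ and $q^{1}=\lambda^{1}=0$.
Hence
\[
\cH=-\sqrt{1+u^{2}}+\langle K,m'\rangle .
\]
The functions $h,\phi,\cH$ are concave and $u=0$ maximizes $\cH$, so
\cite[Theorem 3.4]{AC} would make $0$ optimal. At the optimal control $a^{*}$,
condition (i) holds but $\partial_{u}\hat{\cH}$ is a nonzero constant, contrary
to \cite[Theorem 3.5]{AC}. Neither failure depends on the signs in the
equations for $\lambda$ and $\lambda^{1}$.

\noindent Centring gives the right condition. Here $h^{c}=K(x)$, so at
$\hat{u}=a^{*}$ the adjoint triple is $p=K'(\tanh a^{*})$, $q=\lambda=0$.
Condition (ii) of Theorem~\ref{th:nec} becomes $j'(a^{*})=0$.

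\begin{remark}
Concavity of $h^{c}$ in Theorem~\ref{th:suff} cannot be replaced by concavity
of $h$. In the example, take instead $f=0$ and $x_{0}=-\sqrt{2}$, the unique
minimum point of $K(\cdot)$. The adjoint triple of $\hat{u}=0$ is zero, so
$H=H^{c}=0$, and $h$ is linear. Yet every nonzero constant control is strictly
better than $\hat{u}$.
\end{remark}

\begin{remark}
Theorem~\ref{th:suff} covers problems that Corollary~\ref{cor:AC} does not.
Take $T=1$, $x_{0}=0$, $U=[-1,1]$, $b=u$, $\sigma=g=f=\phi=0$ and
$h=\langle K,m\rangle-x^{2}$. Then $h^{c}=K(x)-x^{2}$ differs from $h$. It is
concave, since
$|K''|\le\frac{2}{\sqrt{\pi}}\int|r|^{3}e^{-r^{2}}dr<2$. The equation
$K'(a)=2a$ has a root $a\in(0,1)$. The constant control $a$ has the zero
adjoint triple and satisfies all the hypotheses of the theorem.
\end{remark}

\end{document}
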